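\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Exact asymptotics of the threshold for the convex hull of random points with independent regular coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_N$ be the convex hull of $N$ independent random vectors with distribution $\mu_n=\mu^{\otimes n}$. We assume that the probability measure $\mu$ on $\R$ is regular: it is not purely atomic, its Laplace transform has an open domain, and its exponential tilts have bounded skewness. Every log-concave density qualifies. We determine, up to a factor $1+o(1)$, the number of points for which $\E\mu_n(K_N)$ reaches a given level $\delta\in(0,1)$. It is
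$$C(\mu,\delta)\,n^{3/2}\exp\big(\kappa n+\sigma\Phi^{-1}(\delta)\sqrt n\big),$$
where $\kappa$ and $\sigma^2$ are the mean and variance of the Cram\'er transform of $\mu$, and $C(\mu,\delta)$ is explicit. The main step shows that a typical point enters $K_N$ when $N$ times its half-space depth reaches $n/e$. We also show that under the hypotheses of Pafis's threshold theorem alone, the error term in his estimate $\exp(\kappa n+o(n))$ admits no universal improvement.
\end{abstract}

\section{Introduction}

Given a Borel probability measure $\mu$ on $\R$, write $\mu_n=\mu^{\otimes n}$ and let $\vec X_1,\vec X_2,\ldots$ be independent random vectors with distribution $\mu_n$. We ask how large $N>n$ must be for the random polytope
$$K_N=\conv\{\vec X_1,\ldots,\vec X_N\}$$
to capture a prescribed fraction of $\mu_n$. As in \cite{BGP,Pafis}, for $\delta\in(0,\frac12)$ the two ends of the transition are measured by
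\begin{align*}
\varrho_1(\mu_n,\delta)&=\sup\{\varrho:\E\mu_n(K_N)\ls\delta\text{ for all }N\ls e^{\varrho n}\},\\
\varrho_2(\mu_n,\delta)&=\inf\{\varrho:\E\mu_n(K_N)\gr1-\delta\text{ for all }N\gr e^{\varrho n}\}.
\end{align*}
Let $\Lambda(t)=\ln\int e^{tx}d\mu(x)$, let $\Lambda^*(x)=\sup_t(tx-\Lambda(t))$ be the Cram\'er transform, and let $I$ be the interior of the convex hull of the support of $\mu$. Pafis \cite[Theorem 1.1]{Pafis} proved that
\begin{equation}\label{eq:pafis}
n\varrho_i(\mu_n,\delta)=n\,\E_\mu(\Lambda^*)+o(n),\qquad i=1,2,
\end{equation}
if $\mu$ is even, admissible and satisfies the $\Lambda^*$-condition. A non-degenerate even measure is admissible if $I$ is bounded and its endpoints are not atoms, or if $I=\R$ and either $\Lambda$ is finite everywhere or $\mu$ is log-concave. The $\Lambda^*$-condition requires that $-\ln\mu([x,\infty))\sim\Lambda^*(x)$ as $x\uparrow\sup I$.

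Our purpose is to replace the error $o(n)$ by $o(1)$. We call $\mu$ \emph{regular} if it is not purely atomic, the interval $J=\{\Lambda<\infty\}$ is open, and for some $A\gr1$
\begin{equation}\label{eq:regular}
|\Lambda'''(t)|\ls A\,\Lambda''(t)^{3/2},\qquad t\in J.
\end{equation}
Condition \eqref{eq:regular} says that the exponential tilts of $\mu$ have bounded skewness. Neither symmetry nor the $\Lambda^*$-condition is assumed. For a regular measure, the quantities
$$\kappa=\E_\mu(\Lambda^*),\quad\sigma^2=\Var_\mu(\Lambda^*),\quad\kappa_3=\E_\mu(\Lambda^*-\kappa)^3,\quad b=\E_\mu\frac{((\Lambda^*)')^2}{(\Lambda^*)''}$$
are finite and $\sigma,b>0$. Set $c_\mu=\frac12\ln(2\pi b)-1$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:main}
Let $\mu$ be regular, let $\delta\in(0,\frac12)$ and put $z=\Phi^{-1}(1-\delta)$. Then, for $i=1,2$,
\begin{equation}\label{eq:expansion}
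n\varrho_i(\mu_n,\delta)=\kappa n+(-1)^i\sigma z\sqrt n+\frac32\ln n+c_\mu+\frac{\kappa_3(z^2-1)}{6\sigma^2}+o(1)
\end{equation}
as $n\to\infty$. More precisely, if $z_N=(\ln N-\kappa n-\frac32\ln n-c_\mu)/(\sigma\sqrt n)$, then
\begin{equation}\label{eq:profile}
\sup_{N>n}\E\left|\mu_n(K_N)-\Phi(z_N)-\frac{\kappa_3(1-z_N^2)}{6\sigma^3\sqrt n}\,\Phi'(z_N)\right|=o(n^{-1/2}).
\end{equation}
\end{theorem}

We deduce this from a statement about individual points. Tukey's half-space depth $\varphi_{\mu_n}(x)$ is the infimum of $\mu_n(H)$ over the closed half-spaces $H$ that contain $x$.

\begin{theorem}\label{th:point}
Let $\mu$ be regular. There are Borel sets $T_n\subseteq\R^n$ with $\mu_n(T_n)\gr1-C(\mu)/n$ such that, for all $\eps>0$ and $x\in T_n$,
\begin{align*}
\PP(x\in K_N)&\ls C(\mu,\eps)/n&&\text{if }\ N\varphi_{\mu_n}(x)\ls(1/e-\eps)n,\\
\PP(x\notin K_N)&\ls C(\mu,\eps)/n&&\text{if }\ N\varphi_{\mu_n}(x)\gr(1/e+\eps)n.
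\end{align*}
\end{theorem}

In Section~\ref{sec:examples} we check that every measure with a log-concave density is regular. Thus Theorem~\ref{th:main} covers the cube and all the measures $\nu_p$, $p\gr1$, with density proportional to $e^{-|x|^p}$, which are the application given in \cite{Pafis}. For instance, the number of Gaussian points whose convex hull has expected Gaussian measure $\frac12$ is
$$(1+o(1))\sqrt{2\pi}\,e^{-4/3}\,n^{3/2}e^{n/2}.$$
Not every measure covered by \eqref{eq:pafis} is regular. Some additional hypothesis is unavoidable, because no rate of convergence is valid throughout that class.

\begin{theorem}\label{th:norate}
For every positive sequence $\eps_n\to0$ there is an even, absolutely continuous, admissible measure $\mu$, satisfying the $\Lambda^*$-condition, such that for each $\delta\in(0,\frac12)$ one has $\varrho_1(\mu_n,\delta)\gr\E_\mu(\Lambda^*)+\eps_n$ for infinitely many $n$.
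\end{theorem}

We end the introduction with an account of earlier work. Thresholds of this kind originate with Dyer, F\"uredi and McDiarmid \cite{DFM}, who treated the cube. Gatzouras and Giannopoulos \cite{GG} extended their volume threshold to a class of compactly supported product measures, and Brazitikos, Giannopoulos and Pafis \cite{BGP} developed the approach to $\E\mu_n(K_N)$ that led to \eqref{eq:pafis}. The result closest to Theorem~\ref{th:main} is due to Brazitikos and Chasapis \cite[Theorem 2.4]{BC}. They established the threshold for arbitrary products of log-concave measures on $\R$, with a window of relative width $O((\delta n)^{-1/2})$. Certain atomic measures are treated in \cite{BP}. For the volume of the rotationally invariant beta polytopes, the shape of the transition was found in \cite{BKT}.

As for Theorem~\ref{th:point}, Hayakawa, Lyons and Oberhauser \cite{HLO} showed for general measures on $\R^n$ that the least $N$ with $\PP(x\in K_N)\gr\frac12$, multiplied by the depth of $x$, lies between $\frac12$ and $3n+1$. For the uniform measure on a convex body, Pafis \cite{Pafis2} placed this $N$ between $\frac12e^{\Lambda^*(x)}$ and $Cn^{3/2}e^{\Lambda^*(x)}$, where $\Lambda^*$ is now the Cram\'er transform of that measure.

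To obtain an asymptotic equality, we observe that the question whether $x\in K_N$ is decided by $O(n)$ sample points near one hyperplane through $x$. It then resembles the perceptron capacity problem of Gardner \cite{Gardner}. We solve its Gaussian version with Gordon's inequality \cite{Gordon}, as Stojnic \cite{Stojnic} did for the perceptron, and transfer the answer by a universality argument modelled on Montanari and Saeed \cite{MS}.

\section{Background and auxiliary results}\label{sec:background}

In Sections~\ref{sec:background} and~\ref{sec:proof} the measure $\mu$ is regular. We write $|\cdot|$ for the Euclidean norm and $y_\pm=\max\{\pm y,0\}$, coordinatewise for vectors. Positive constants $c,C$ may change from line to line. They may depend on $\mu$ and on parameters already fixed, but not on $n$. Standard tools (symmetrization, contraction, the bounded differences inequality and Gaussian concentration) can be found in \cite{BLM}.

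Since $J$ is open, Fatou's lemma shows that $\Lambda\to\infty$ at any finite endpoint of $J$. Together with Markov's inequality, this implies that for $x\in I$ the function $tx-\Lambda(t)$ tends to $-\infty$ at both ends of $J$. Hence $\Lambda':J\to I$ is a smooth increasing bijection, whose inverse is $h=(\Lambda^*)'$. The tilted measure
$$d\mu^x(y)=e^{h(x)y-\Lambda(h(x))}d\mu(y)$$
has mean $x$ and variance $v(x)^2=\Lambda''(h(x))$. Let $Y^x=(X-x)/v(x)$, where $X$ has law $\mu^x$, and put $a(x)=h(x)v(x)$. Then $b=\E_\mu(a^2)$.

\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[\rm(i)] If $x\in I$ and $|z|\ls1/A$, then $\frac29z^2\ls\ln\E e^{zY^x}\ls2z^2$.
\item[\rm(ii)] We have $\mu(I)=1$, $|a|\ls C(1+\Lambda^*)$ on $I$, and $\mu(\Lambda^*>r)\ls2e^{-r}$ for $r\gr0$.
\item[\rm(iii)] For every compact $D\subset I$ and $R>0$ there is $c>0$ such that $|\E e^{iuY^x}|\ls e^{-cu^2}$ whenever $x\in D$ and $|u|\ls R$.
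\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:regular}, $\psi=(\Lambda'')^{-1/2}$ is $(A/2)$-Lipschitz. Near a finite endpoint $t^*$ of $J$ the function $\Lambda''$ is unbounded, so $|t^*-t|\gr2\psi(t)/A$ for every $t\in J$. Take $t=h(x)$ and $|z|\ls1/A$. Then $t+z\psi(t)\in J$, and $k(z)=\ln\E e^{zY^x}$ satisfies
$$k''(z)=\frac{\psi(t)^2}{\psi(t+z\psi(t))^2}\in[4/9,4].$$
Since $k(0)=k'(0)=0$, the claim follows.

(ii) Suppose that an endpoint of $I$ is an atom. Its $\mu^x$-measure tends to $1$ as $x$ approaches it. For two independent copies $Y,Y'$ of $Y^x$, this contradicts (i) and the inequality
$$4=\big(\E(Y-Y')^2\big)^2\ls\E(Y-Y')^4\;\PP(Y\ne Y').$$
Next, $k(-a(x))=\Lambda^*(x)$, while (i) and convexity give $k(z)\gr2|z|/(9A)$ for $|z|\gr1/A$. This bounds $a$. The tail estimate does not need regularity: it follows from Chernoff's bound $\mu([y,\infty))\ls e^{-\Lambda^*(y)}$ for $y$ above the mean, and from its counterpart below the mean.

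(iii) For small $u$, use Taylor's formula and (i). For the other $u$, use compactness: $|\E e^{iuY^x}|$ is continuous in $(x,u)$, and it is less than $1$ for $u\ne0$ because $\mu^x$ is not purely atomic.
\end{proof}

In particular, $\Lambda^*$ and $a$ have finite moments of all orders. As $\Lambda^*$ is at most two-to-one on $I$, its law under $\mu$ is not purely atomic. So this law is non-lattice and $\sigma>0$. Also $b>0$, since $a$ vanishes only at the mean of $\mu$. By (i), if $Y_i$ are independent variables of the form $Y^{x_i}$ and $|w|\ls1$, then
\begin{equation}\label{eq:psi}
\E\exp\Big(\frac1A\Big|\sum_iw_iY_i\Big|\Big)\ls2e^2,\qquad\E\Big(\sum_iw_iY_i\Big)^4\ls C_0,
\end{equation}
where $C_0$ depends only on $A$.

For $x\in I^n$ we write $a=(a(x_1),\ldots,a(x_n))$ and $\Lambda_n^*(x)=\sum_i\Lambda^*(x_i)$. Fix a compact interval $D\subset I$ of positive measure that does not contain the mean of $\mu$. Let $T_n$ be the set of all $x\in I^n$ such that
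$$\#\{i:x_i\in D\}\gr\tfrac12\mu(D)n,\qquad|a|^2\ls2bn,\qquad\|a\|_\infty\ls n^{1/5}.$$
Chebyshev's inequality and Lemma~\ref{lem:one}(ii) give $\mu_n(T_n)\gr1-C/n$. On $T_n$ we also have $|a|^2\gr cn$, and we set
$$q(x)=\frac{e^{-\Lambda_n^*(x)}}{\sqrt{2\pi}\,|a|}.$$
From now on $x=x^{(n)}\in T_n$ is an arbitrary sequence and $n$ is large. An asymptotic estimate that holds for every such sequence holds uniformly on $T_n$.

We pass to affine coordinates centred at $x$, in which a point $X$ becomes $y=((X_i-x_i)/v(x_i))_{i\ls n}$. Put $S=S(y)=\ip ay$. Let $P$ be the law of a vector $Y$ with independent coordinates $Y^{x_1},\ldots,Y^{x_n}$. In the new coordinates, $\mu_n$ becomes $e^{-\Lambda_n^*(x)-S}dP$. Therefore, for fixed $\alpha>0$, the measure $(\alpha n/q(x))\mu_n$ becomes
\begin{equation}\label{eq:nu}
d\nu=\alpha n\sqrt{2\pi}\,|a|\,e^{-S}\,dP.
\end{equation}
Split $\{1,\ldots,n\}$ into two blocks $E_1,E_2$, each containing at least $cn$ indices with $x_i\in D$.

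\begin{lemma}\label{lem:slab}
Let $k\in\mathbb Z$. If $F\gr0$ depends only on the coordinates in one block, then
\begin{equation}\label{eq:slab1}
\int_{\{k\ls S<k+1\}}F\,d\nu\ls Cne^{-k}\int F\,dP.
\end{equation}
If $\|w\|_\infty\ls1/(2A)$, then
\begin{equation}\label{eq:slab2}
\int_{\{k\ls S<k+1\}}e^{\ip wy}\,d\nu(y)\ls Cne^{-k+8|w|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the sum of $a_iY_i$ over those $i$ in the other block for which $x_i\in D$. By the Berry--Esseen theorem, it falls in any interval of length $1$ with probability at most $C/\sqrt n$. Conditioning on the remaining coordinates in \eqref{eq:nu} proves \eqref{eq:slab1}. For \eqref{eq:slab2}, let $w_1,w_2$ be the restrictions of $w$ to the blocks. Use $2e^{\ip wy}\ls e^{2\ip{w_1}y}+e^{2\ip{w_2}y}$, then \eqref{eq:slab1} and Lemma~\ref{lem:one}(i).
\end{proof}

The next lemma is a local limit theorem. It is proved by the classical method of test functions with compactly supported Fourier transform; see \cite[Chapter 10]{Breiman}.

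\begin{lemma}\label{lem:local}
Fix $k$ and $L>0$. Let $w_1,\ldots,w_k\in\R^n$ depend on $n$, with $|w_l|=O(1)$ and $\ip{w_l}a=o(\sqrt n)$. Suppose that, along some subsequence, $(\ip{w_l}Y)_{l\ls k}$ converges in law under $P$ to a random vector $W$. Then, along this subsequence, the image of $n^{-1}\nu|_{\{|S|\ls L\}}$ under $y\mapsto(S,\ip{w_1}y,\ldots,\ip{w_k}y)$ converges weakly to
$$\big(\alpha e^{-s}\mathbf 1_{[-L,L]}(s)\,ds\big)\otimes{\rm Law}(W).$$
\end{lemma}

\begin{proof}
Let $f_0(s)=(\sin(s/L)/(s/L))^2$. Fix $\tau\in\R$ and $\zeta\in\R^k$, and put $f(s)=f_0(s)e^{i\tau s}$ and $w=\sum_l\zeta_lw_l$. The Fourier transform $\hat f$ is continuous and compactly supported, and
\begin{equation}\label{eq:fourier}
\sqrt{2\pi}\,|a|\,\E\big[f(S)e^{i\ip wY}\big]=\frac1{\sqrt{2\pi}}\int\hat f(u/|a|)\,\E e^{i\ip{w+ua/|a|}Y}du.
\end{equation}
Apply Lemma~\ref{lem:one}(iii) to the coordinates with $x_i\in D$. Since $(y+y')^2\gr y^2/2-y'^2$, the integrand is bounded in absolute value by $Ce^{-cu^2}$.

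Now fix $u$, and let $B=\{i:|w_i|>n^{-1/4}\}$. This set has $O(\sqrt n)$ elements, so the restriction of $a$ to $B$ has norm $O(n^{9/20})=o(|a|)$. Adding $ua/|a|$ to $w$ therefore changes the factor of the characteristic function that comes from $B$ by $o(1)$. Outside $B$ all coefficients tend to zero uniformly, so Lyapunov's central limit theorem applies. There, adding $ua/|a|$ increases the variance by $u^2+o(1)$. Consequently,
$$\E e^{i\ip{w+ua/|a|}Y}=e^{-u^2/2}\,\E e^{i\ip wY}+o(1).$$
By dominated convergence, \eqref{eq:fourier} tends to $(\int f)\,\E e^{i\ip\zeta W}$. L\'evy's continuity theorem shows that the images of the finite measures $\sqrt{2\pi}|a|f_0(S)\,dP$ converge weakly to $f_0(s)ds\otimes{\rm Law}(W)$. It remains to multiply by $\alpha e^{-s}\mathbf 1_{[-L,L]}(s)/f_0(s)$, which is bounded and almost everywhere continuous.
\end{proof}

Every non-zero vector in $\R^n$ is a positive multiple of $ta+w$ for some $(t,w)$ in
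$$\Theta=\{(t,w)\in\R\times a^\perp:t^2+|w|^2=1\}.$$
This parametrization leads to a formula of Bahadur--Rao type \cite{BR} for the depth.

\begin{corollary}\label{cor:depth}
Uniformly on $T_n$, we have $\varphi_{\mu_n}(x)=(1+o(1))q(x)$.
\end{corollary}

\begin{proof}
Take $\alpha=1$, so that $\varphi_{\mu_n}(x)/q(x)=\inf_\Theta n^{-1}\nu(tS+\ip wy\gr0)$. By Lemmas~\ref{lem:slab} and~\ref{lem:local}, the choice $(1,0)$ gives the limit $1$.

Conversely, consider any sequence $(t_n,w_n)\in\Theta$. By \eqref{eq:psi} we may pass to a subsequence on which $t_n\to t$ and $\ip{w_n}Y$ converges in law to some $W$ with $\E W=0$ and $t^2+\E W^2=1$. Applying Lemma~\ref{lem:local} and letting $L\to\infty$, we see that the lower limit is at least $\int_\R e^{-s}\PP(ts+W>0)\,ds$. This integral equals $\E e^{W/t}\gr1$ if $t>0$, and is infinite if $t\ls0$.
\end{proof}

We shall use Gordon's min-max inequality in the following form; see \cite{Gordon,TOH}.

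\begin{lemma}\label{lem:gordon}
Let $U,V$ be compact subsets of Euclidean spaces and let $\psi$ be continuous on $U\times V$. Suppose that the matrix $G$, the vectors $g,g'$ and the scalar $g_0$ are independent, with independent standard normal entries. Then
$$\E\min_{u\in U}\max_{v\in V}\big[\ip{Gu}v+g_0|u||v|+\psi(u,v)\big]\gr\E\min_{u\in U}\max_{v\in V}\big[|u|\ip gv+|v|\ip{g'}u+\psi(u,v)\big].$$
\end{lemma}

Our last tool is a version of the principle of \cite{MS} that asymptotic normality of projections implies universality of minima. We prove the form that we need.

\begin{proposition}\label{prop:univ}
Let $m=O(n)$, and let $(\xi_j,Y_j)_{j\ls m}$ be independent copies of a random element $(\xi,Y)$ of $\R\times\R^n$ such that $\E e^{c|\xi|}\ls C$ and $\E e^{c|\ip wY|}\ls C$ for all $|w|\ls1$. Let $\W$ be a non-empty set of $e^{O(n)}$ vectors of norm at most $2$. For $p\in\{1,2\}$, put
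$$H=\min_{w\in\W}\sum_{j\ls m}(\xi_j+\ip w{Y_j})_+^p.$$
\begin{enumerate}
\item[\rm(i)] We have $\Var H\ls C'n$. If $p=1$, then $\PP(|H-\E H|>\eps n)\ls2e^{-c(\eps)n}$ for every $\eps>0$. The constants depend only on $\eps$, the moment bounds and the bound on $m/n$.
\item[\rm(ii)] Let $\pi$ be a probability measure on $\R$. Suppose that for every fixed $k$ and all choices of $w_1,\ldots,w_k\in\W$, along any subsequence on which their Gram matrices have a limit $\Sigma$, the law of $(\xi,\ip{w_1}Y,\ldots,\ip{w_k}Y)$ tends to $\pi\otimes N(0,\Sigma)$. Then $\E H=\E H^G+o(n)$, where $H^G$ is defined like $H$ from rows with law $\pi\otimes N(0,{\rm Id}_n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $H_j$ be the minimum with row $j$ omitted, attained at $w^{(j)}$. Then
$$0\ls\Delta_j:=H-H_j\ls(\xi_j+\ip{w^{(j)}}{Y_j})_+^p,$$
and $w^{(j)}$ is independent of row $j$. If $\E_j$ denotes expectation given the first $j$ rows, the martingale differences of $H$ are $d_j=\E_j\Delta_j-\E_{j-1}\Delta_j$. Hence $\E d_j^2$ is bounded. For $p=1$, Jensen's inequality gives $\E_{j-1}e^{c'|d_j|}\ls C'$. Thus $\E_{j-1}e^{td_j}\ls e^{C''t^2}$ for small $|t|$, and Chernoff's bound applies.

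(ii) Write $\ell_j(w)=(\xi_j+\ip w{Y_j})_+^p$. For $\beta>0$, the quantity
$$H_\beta=-\frac1\beta\ln\sum_{w\in\W}e^{-\beta\sum_j\ell_j(w)}$$
differs from $H$ by $O(n/\beta)$. It therefore suffices to compare the two values of $\E H_\beta$ for fixed $\beta$. We exchange the rows one at a time, and show that each exchange costs $o(1)$ uniformly.

Fix all rows but one. They define a probability measure on $\W$ with weights proportional to $\exp(-\beta\sum\ell_j(w))$; let $[\,\cdot\,]$ denote the average with respect to it. Inserting a row with loss $\ell$ increases $H_\beta$ by $V/\beta$, where
$$V=-\ln(1-U),\qquad U=[1-e^{-\beta\ell}].$$
By Jensen's inequality $0\ls V\ls\beta[\ell]$, so $\E V^2=O(\beta^2)$ for both laws of the row. Moreover,
$$0\ls V-\sum_{k\ls k_0}\frac{U^k}k\ls U^{k_0}V\ls V^2\sup_{y>0}\frac{(1-e^{-y})^{k_0}}y,$$
and the supremum tends to zero as $k_0\to\infty$. It remains to compare $\E U^k$ for fixed $k$. This is an average, over $(w_1,\ldots,w_k)\in\W^k$, of $\E\prod_{l\ls k}(1-e^{-\beta\ell(w_l)})$. By the hypothesis and the boundedness of the Gram matrices, the two values of the last expectation differ by $o(1)$, uniformly on $\W^k$.
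\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Let $\Pi=\{Y_j\}$ be a Poisson process with the finite intensity $\nu$ of \eqref{eq:nu}, and put $S_j=\ip a{Y_j}$. In the original coordinates, $\Pi$ is a sample from $\mu_n$ whose size is Poisson with mean $\alpha n/q(x)$. Its convex hull contains $x$ exactly when $0\in\conv\Pi$. Recall that $\sum_jF(Y_j)$ has mean $\int F\,d\nu$ and variance $\int F^2d\nu$.

For a positive integer $L$ we call $\{|S|\ls L\}$ the \emph{window}. Let $\pi_L$ be the probability measure on $[-L,L]$ with density proportional to $e^{-s}$. By Lemma~\ref{lem:local},
$$\frac1n\,\nu(|S|\ls L)\longrightarrow M_L:=\alpha\int_{-L}^Le^{-s}ds.$$
With probability $1-O(1/n)$, the number $m$ of points in the window is within $n^{3/4}$ of its mean. So we may condition on $m$ and treat it as an arbitrary sequence with $m/n\to M_L$. The points $Y_1,\ldots,Y_m$ in the window are then independent, their common law $Q$ is the normalized restriction of $\nu$, and they are independent of the other points. By \eqref{eq:slab2},
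\begin{equation}\label{eq:Q}
\int e^{|\ip wy|/(2A)}dQ(y)\ls C\qquad(|w|\ls1).
\end{equation}
This will supply the moment assumptions of Proposition~\ref{prop:univ}.

We begin with small samples.

\begin{theorem}\label{th:below}
If $\alpha<1/e$, then $\PP(0\in\conv\Pi)=O(1/n)$.
\end{theorem}

The proof has two parts. First, a convex combination that represents the origin must be spread over many points. For this we use Mendelson's small-ball method \cite{Mendelson}.

\begin{lemma}\label{lem:flat}
There is a constant $C_1$ such that, with probability $1-O(1/n)$, every probability vector $\lambda$ with $\sum_j\lambda_jY_j=0$ satisfies $|\lambda|\ls C_1/\sqrt n$.
\end{lemma}

\begin{proof}
Give the point $y$ the label $\omega=1+\lfloor S\rfloor_-\in\{1,2,\ldots\}$. Note that $\omega\ls2+S_-$. By \eqref{eq:slab1}, the image of $\nu$ under $y\mapsto(\omega,(y_i)_{i\in E_1})$ is dominated by $\sum_{k\gr1}Cne^k\,\delta_k\otimes P_1$, where $P_1$ is the marginal of $P$ on $E_1$. By adding independent points, we enlarge the image of $\Pi$ to a Poisson process $(\omega_j,(Y_{ji})_{i\in E_1})_j$ with this larger intensity. By Chebyshev's inequality, with probability $1-O(1/n)$ every label $k$ occurs at most $2Cne^k$ times. Condition on such labels. The variables $Y_{ji}$ are now all independent, and $Y_{ji}$ is distributed as $Y^{x_i}$.

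For $\eps>0$, let $\mathcal L$ be the set of finitely supported sequences $\lambda$ with $|\lambda|=1$ and $\sum_j\omega_j|\lambda_j|\ls\eps\sqrt n$. Put
$$F(\lambda)=\sum_{i\in E_1}\min\Big\{\Big|\sum_j\lambda_jY_{ji}\Big|,1\Big\}.$$
By \eqref{eq:psi} and the Paley--Zygmund inequality, $\E F(\lambda)\gr c_1n$ on $\mathcal L$, where $c_1$ does not depend on $\eps$. Let $Z_j=n^{-1/2}\sum_{i\in E_1}\epsilon_iY_{ji}$, with independent random signs $\epsilon_i$. For any $R>A$, symmetrization and contraction give
\begin{align*}
\E\sup_{\mathcal L}(\E F-F)&\ls2\sqrt n\,\E\sup_{\mathcal L}\sum_j\lambda_jZ_j\\
&\ls2R\eps n+2\sqrt n\Big(\sum_j\E(|Z_j|-R\omega_j)_+^2\Big)^{1/2}\\
&\ls2R\eps n+Cn\Big(\sum_{k\gr1}e^{k-Rk/A}\Big)^{1/2}.
\end{align*}
The last step uses \eqref{eq:psi}. Choose $R$ large and then $\eps$ small, so that the bound is at most $c_1n/2$. Changing the variables with one index $i$ changes the supremum by at most $1$. By the bounded differences inequality, $F>0$ on all of $\mathcal L$ with probability at least $1-e^{-cn}$. On this event, every probability vector with $\sum_j\lambda_jY_j=0$ satisfies
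\begin{equation}\label{eq:spread}
\eps\sqrt n\,|\lambda|<\sum_j\omega_j\lambda_j\ls2+\sum_j\lambda_j(S_j)_-=2+\sum_j\lambda_j(S_j)_+,
\end{equation}
where the equality holds because $\sum_j\lambda_jS_j=0$.

By \eqref{eq:slab1}, $\int(S-R')_+^pd\nu\ls Cne^{-R'}$ for $p=2,4$. Fix $R'$ so large that this is at most $\eps^2n/8$. With probability $1-O(1/n)$ we then have $\sum_j(S_j-R')_+^2\ls\eps^2n/4$. In that case the right-hand side of \eqref{eq:spread} is at most $2+R'+\frac12\eps\sqrt n|\lambda|$, and we may take $C_1=2(2+R')/\eps$.
\end{proof}

Second, there is a hyperplane that almost separates the origin from $\Pi$, with a positive margin.

\begin{lemma}\label{lem:separate}
Let $\gamma\in(0,1)$ satisfy $\alpha e^{1+\gamma}<1$, and let $\eps>0$. With probability $1-O(1/n)$ there is $w\in\R^n$ such that
$$\sum_{Y_j\in\Pi}(S_j+\gamma+\ip w{Y_j})_+^2\ls\eps n.$$
\end{lemma}

\begin{proof}
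Let $\W_0=\{w\in a^\perp:|w|\ls\sqrt2,\ \|w\|_\infty\ls n^{-1/4}\}$. We apply \eqref{eq:slab2}, using $y_+^p\ls Ce^{y/2}$ on the slabs with $k\gr0$ and $y_+^p\ls Ce^{2y}$ on those with $k<0$. This gives
\begin{equation}\label{eq:outside}
\int_{\{|S|>L\}}(S+\gamma+\ip wy)_+^p\,d\nu\ls Cne^{-L/2}\qquad(w\in\W_0,\ p=2,4),
\end{equation}
with $C$ independent of $L$. Fix $L$ such that $Ce^{-L/2}\ls\eps/4$. Let $\W\subset\W_0$ be a $\tau$-net with at most $(1+4/\tau)^n$ points, where $\tau$ will be chosen below. Consider the minimum
$$H=\min_{w\in\W}\sum_{j\ls m}(S_j+\gamma+\ip w{Y_j})_+^2,$$
which involves only the points in the window. By Lyapunov's theorem and Lemma~\ref{lem:local}, Proposition~\ref{prop:univ}(ii) applies, with $\pi$ the translate of $\pi_L$ by $\gamma$. Here $H^G=\min_\W|(\xi+Gw)_+|^2$, where $\xi$ has law $\pi^{\otimes m}$ and $G:a^\perp\to\R^m$ is an independent standard Gaussian matrix.

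We claim that, with probability tending to $1$, some $w\in a^\perp$ with $|w|\ls\sqrt2$ satisfies $\xi+Gw\ls0$ in every coordinate. By the minimax theorem, $\min_{|w|\ls\sqrt2}\max_j(\xi+Gw)_j$ is the maximum of $\ip\lambda\xi-\sqrt2|G^T\lambda|$ over probability vectors $\lambda$. So it is enough to show that
$$\Xi=\min_{\lambda\gr0,\ |\lambda|=1}\big(\sqrt2\,|G^T\lambda|-\ip\lambda\xi\big)$$
is positive. Apply Lemma~\ref{lem:gordon}, with $V$ the sphere of radius $\sqrt2$ in $a^\perp$. The term containing $g_0$ is constant in $(u,v)$ and has mean zero. Writing $g$ for a standard normal variable, we obtain
$$\E(\Xi\mid\xi)\gr\sqrt{2(n-2)}-\Big(\sum_{j\ls m}\E_g(\xi_j+\sqrt2g)_+^2\Big)^{1/2}.$$
By the law of large numbers, the last sum divided by $n$ converges in probability to
$$\alpha\int_{-L}^Le^{-s}\,\E(s+\gamma+\sqrt2g)_+^2ds\ls2\alpha\,\E e^{\gamma+\sqrt2g}=2\alpha e^{1+\gamma}<2.$$
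Since $\Xi$ is a $\sqrt2$-Lipschitz function of $G$, we have $\Var(\Xi\mid\xi)\ls2$. The claim follows.

Let $w^\circ$ be the solution of least norm. The law of $G$ is invariant under rotations of $a^\perp$, and hence so is that of $w^\circ$, given that it exists. Concentration on the sphere shows that $\|w^\circ\|_\infty\ls n^{-1/4}$ with probability tending to $1$. In that case $w^\circ\in\W_0$, so $H^G\ls\tau^2\|G\|_{\rm op}^2$. As $\E(H^G)^2=O(n^2)$, the exceptional event contributes $o(n)$ to $\E H^G$. Consequently,
$$\E H\ls C\tau^2n+o(n),$$
with $C$ independent of $\tau$. Choose $\tau$ with $C\tau^2\ls\eps/4$. By Proposition~\ref{prop:univ}(i), $H\ls\eps n/2$ with probability $1-O(1/n)$.

The minimizer $w$ in $H$ is independent of the points outside the window. By \eqref{eq:outside} and Chebyshev's inequality, these points contribute at most $\eps n/2$ with probability $1-O(1/n)$.
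\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:below}]
Choose $\gamma$ as in Lemma~\ref{lem:separate}, and take $\eps<\gamma^2/C_1^2$. Suppose that the conclusions of both lemmas hold. If a probability vector $\lambda$ satisfied $\sum_j\lambda_jY_j=0$, we would get
$$\gamma=\sum_j\lambda_j(S_j+\gamma+\ip w{Y_j})\ls|\lambda|\sqrt{\eps n}\ls C_1\sqrt\eps<\gamma,$$
which is absurd.
\end{proof}

We turn to large samples.

\begin{theorem}\label{th:above}
If $\alpha>1/e$, then $\PP(0\notin\conv\Pi)=O(1/n)$.
\end{theorem}

Now we must exclude every separating direction, including those with a few large coordinates, for which no central limit theorem holds. The next lemma shows that such coordinates do not help to separate. Let $\mathcal C$ be the set of triples $(t,r,V)$, where $t\in\R$, $r\gr0$, and $V$ is a real random variable, identified with its law, such that
$$\E V=0,\qquad\E V^4\ls C_0,\qquad\tfrac12\ls t^2+r^2+\E V^2\ls2.$$
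The bound on the fourth moment makes $\mathcal C$ compact, with the weak topology on the laws. For a standard normal $g$ independent of $V$, define
$$\Psi_L(t,r,V)=\alpha\int_{-L}^Le^{-s}\,\E\min\{(ts+V+rg)_+,L\}^2\,ds.$$

\begin{lemma}\label{lem:compact}
If $\alpha>1/e$, there are $L\in\mathbb N$ and $\eta>0$ such that $\sqrt{\Psi_L}\gr r+\eta$ on $\mathcal C$.
\end{lemma}

\begin{proof}
The functions $\Psi_L$ are continuous, and they increase to $\Psi=\alpha\int_\R e^{-s}\E(ts+V+rg)_+^2ds$. By compactness it suffices to show that $\Psi>r^2$ at every point of $\mathcal C$. If $t<0$, then $\Psi=\infty$. The same holds if $t=0$, since $V+rg$ is then centred and not identically zero. If $t>0$, Jensen's inequality and the bound $e^y\gr ey$ give
$$\Psi=2\alpha t^2e^{r^2/(2t^2)}\,\E e^{V/t}>\frac{2t^2}e\,e^{r^2/(2t^2)}\gr r^2.$$
This proves the lemma.
\end{proof}

Fix these $L$ and $\eta$. Using only the points in the window, put
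$$\Gamma(t,w)=\sum_{j\ls m}(tS_j+\ip w{Y_j})_+,\qquad(t,w)\in\R\times\R^n.$$

\begin{lemma}\label{lem:group}
Let $|t_n|\ls1$ and $|u_n|\ls1$, and let $\W_n$ be a non-empty set of $e^{O(n)}$ vectors in the unit ball. Assume that every $w\in\W_n$ vanishes on the support of $u_n$ and that, uniformly in $w\in\W_n$,
$$\|w\|_\infty\ls n^{-1/4},\qquad|\ip{u_n}a|+|\ip wa|=o(\sqrt n),\qquad t_n^2+|u_n|^2+|w|^2\to1.$$
Then $\liminf_nn^{-1}\E\min_{w\in\W_n}\Gamma(t_n,u_n+w)\gr\eta^2/L$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that $t_n\to t$ and that $\ip{u_n}Y$ converges in law under $P$ to some $V$. By \eqref{eq:psi}, for large $n$ the norms of all vectors of $\W_n$ lie in the compact set $\mathcal R=\{r:(t,r,V)\in\mathcal C\}$.

Under $P$, the variables $\ip wY$ with $w\in\W_n$ are jointly independent of $\ip{u_n}Y$, and Lyapunov's theorem applies to them. By Lemma~\ref{lem:local}, we may therefore use Proposition~\ref{prop:univ}(ii) with $\xi_j=t_nS_j+\ip{u_n}{Y_j}$. The measure $\pi$ is the law of $ts+V$, where $s$ has law $\pi_L$ and is independent of $V$. In the Gaussian model,
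$$H^G=\min_{w\in\W_n}\max_{\lambda\in[0,1]^m}\ip\lambda{\xi+Gw},$$
where now $\xi$ has law $\pi^{\otimes m}$. With standard Gaussian vectors $g\in\R^m$ and $g'\in\R^n$, Lemma~\ref{lem:gordon} yields
\begin{equation}\label{eq:aux}
\E H^G\gr\E\min_{r\in\mathcal R}\max_{\lambda\in[0,1]^m}\big(\ip\lambda{\xi+rg}-r|\lambda||g'|\big)-O(\sqrt n).
\end{equation}
For given $r$, choose $\lambda_j=L^{-1}\min\{(\xi_j+rg_j)_+,L\}$. Then $\ip\lambda{\xi+rg}\gr L|\lambda|^2$, so the maximum is at least $|\lambda|(L|\lambda|-r|g'|)$.

By the law of large numbers, $|g'|/\sqrt n\to1$ and $L|\lambda|/\sqrt n\to\sqrt{\Psi_L(t,r,V)}$ in probability. The second convergence is uniform on $\mathcal R$, because $L|\lambda|$ is a $|g|$-Lipschitz function of $r$. By Lemma~\ref{lem:compact}, the min-max in \eqref{eq:aux} is thus at least $(\eta^2/L-o(1))n$ with probability tending to $1$. It is never negative, since $\lambda=0$ is allowed. The same lower bound therefore holds for its expectation.
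\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:above}]
By \eqref{eq:Q} and Chernoff's bound, for each unit vector $w$ we have $\sum_{j\ls m}|\ip w{Y_j}|\ls Cn$ with probability at least $1-e^{-3n}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^n$ points. It shows that, with probability at least $1-e^{-n}$, the function $\Gamma$ is $C_2n$-Lipschitz on $\R\times\R^n$, for some constant $C_2$.

Put $\tau=\eta^2/(8LC_2)$ and take a $\tau$-net of $\Theta$ with at most $(1+2/\tau)^n$ points. For a net point $(t,w)$ write $w=w'+w''$, where $w'$ retains the coordinates with $|w_i|>n^{-1/4}$. There are at most $\sqrt n$ of these. Round $t$ and the coordinates of $w'$ towards zero to multiples of $1/n$, obtaining $\tilde t$ and $u$. The vectors $u$ and $w'$ have the same support, and $(\tilde t,u+w'')$ is within $o(1)$ of $(t,w)$. Since $w\perp a$ and $\|a\|_\infty\ls n^{1/5}$, both $|\ip ua|$ and $|\ip{w''}a|=|\ip{w'}a|$ are at most $n^{9/20}$.

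Group the rounded points according to the value of $(\tilde t,u)$. There are $e^{O(\sqrt n\ln n)}$ groups. Apply Lemma~\ref{lem:group}, choosing for each $n$ the group on which the expected minimum of $\Gamma$ is smallest. For large $n$, it follows that the expected minimum on every group is at least $3\eta^2n/(4L)$. By Proposition~\ref{prop:univ}(i) and a union bound over the groups, with probability at least $1-e^{-cn}$ we have $\Gamma\gr\eta^2n/(2L)$ at all rounded points.

Every point of $\Theta$ is within $2\tau$ of a rounded point. On the intersection of the two events, $\Gamma\gr\eta^2n/(4L)$ on $\Theta$. Thus every non-zero linear functional is positive at some point of $\Pi$, and the separation theorem gives $0\in\conv\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:point}]
By Corollary~\ref{cor:depth} we may replace $\varphi_{\mu_n}$ by $q$. We may also assume that $\eps<1/e$. If $Nq(x)\ls(1/e-\eps)n$, take $\alpha=1/e-\eps/2$. A Poisson variable with mean $\alpha n/q(x)\gr\alpha n$ is then at least $N$ with probability $1-O(1/n)$. Since $K_N$ increases with $N$,
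$$\PP(x\in K_N)\ls\PP(0\in\conv\Pi)+O(1/n),$$
and Theorem~\ref{th:below} applies. The second assertion follows in the same way from Theorem~\ref{th:above}, with $\alpha=1/e+\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $B_r=\{\Lambda_n^*\ls r\}$. Under $\mu_n$, the function $\Lambda_n^*$ is a sum of $n$ independent, identically distributed, non-lattice variables with finite third moment. Esseen's form of the Edgeworth expansion \cite[XVI.4, Theorem 1]{Feller} gives, uniformly in $y\in\R$,
\begin{equation}\label{eq:edge}
\mu_n(B_{\kappa n+\sigma y\sqrt n})=\Phi(y)+\frac{\kappa_3(1-y^2)}{6\sigma^3\sqrt n}\,\Phi'(y)+o(n^{-1/2}).
\end{equation}
Put $r_N=\ln N-\frac32\ln n-c_\mu$. By the definitions of $q$ and $c_\mu$,
$$\ln\frac{eNq(x)}n=r_N-\Lambda_n^*(x)-\frac12\ln\frac{|a|^2}{bn}.$$
Fix $\eps>0$. By Chebyshev's inequality, the last term has absolute value at most $\eps/2$ outside a set of measure $O(1/n)$. Theorem~\ref{th:point}, Corollary~\ref{cor:depth} and Fubini's theorem now give, uniformly in $N$,
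$$\E\mu_n(K_N\triangle B_{r_N})\ls\mu_n(|\Lambda_n^*-r_N|<\eps)+O(1/n)\ls\frac{C\eps+o(1)}{\sqrt n}.$$
The second inequality follows from \eqref{eq:edge}, and $C$ does not depend on $\eps$. Hence the left-hand side is $o(n^{-1/2})$, uniformly in $N$. Together with \eqref{eq:edge}, this proves \eqref{eq:profile}.

Finally, fix $y,s\in\R$ and choose integers $N$ such that
$$r_N=\kappa n+\sigma y\sqrt n+\frac{\kappa_3(y^2-1)}{6\sigma^2}+s+o(1).$$
By \eqref{eq:profile} and Taylor's formula, $\E\mu_n(K_N)=\Phi(y)+(s\Phi'(y)+o(1))/(\sigma\sqrt n)$. Take $y=\pm z$, and let $s$ be arbitrarily small and of either sign. Since $\E\mu_n(K_N)$ is non-decreasing in $N$, we obtain \eqref{eq:expansion}.
\end{proof}

\section{Threshold for log-concave measures and a counterexample}\label{sec:examples}

We first give two sufficient conditions for regularity.

\begin{proposition}\label{prop:examples}
A probability measure $\mu$ on $\R$ is regular in each of the following cases.
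\begin{enumerate}
\item[\rm(i)] It has a density $f$ with $cf_0\ls f\ls Cf_0$, where $f_0$ is a log-concave probability density.
\item[\rm(ii)] It is not purely atomic, $I$ is bounded, and for each endpoint $x^*$ of $I$ there is $p>0$ such that $c\eps^p\ls\mu([x^*-\eps,x^*+\eps])\ls C\eps^p$ for $0<\eps\ls1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Recall that $\Lambda''(t)$ and $\Lambda'''(t)$ are the second and third central moments of the tilt of $\mu$ by $t$.

(i) The densities $f$ and $f_0$ have the same interval $J$. For $t\in J$, the tilt of $f_0$ is a log-concave probability density, so it has exponential tails. Hence $t$ is an interior point of $J$. If $X,X'$ are independent with this tilted law, then $X-X'$ is log-concave, and Borell's lemma (see \cite[Chapter 2]{BGVV}) gives
$$\E|X-X'|^3\ls C\big(\E|X-X'|^2\big)^{3/2}.$$
The tilts of $f$ and $f_0$ are comparable uniformly in $t$. So the same inequality, with another constant, holds for the tilts of $f$. By Jensen's inequality it implies \eqref{eq:regular}.

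(ii) Here $J=\R$. By continuity and reflection, it suffices to consider $t\gr1$ and the right endpoint $x^*$. Under the tilt, $U=t(x^*-X)$ has law proportional to $e^{-u}d\rho_t(u)$, where $\rho_t([0,u])=t^p\mu([x^*-u/t,x^*])$. This quantity is at most $Cu^p$ for all $u>0$, and at least $cu^p$ for $u\ls1$. Thus the normalizing constant is bounded above and away from zero, and $\E U^3$ is bounded. Fix $\theta\in(0,1)$ with $C\theta^p\ls c/2$. The probabilities of $U\in[0,\theta/2]$ and of $U\in(\theta,1]$ are bounded away from zero, and hence so is $\Var U$.
\end{proof}

Case (i) includes all the measures $\nu_p$, $p\gr1$. Case (ii) includes all beta distributions, whether log-concave or not. For the standard Gaussian measure, $\Lambda^*(x)=x^2/2$, so $\kappa=\sigma^2=\frac12$ and $\kappa_3=b=1$. For this measure, and by affine invariance for $\nu_2$, Theorem~\ref{th:main} reads
$$n\varrho_i(\mu_n,\delta)=\frac n2+(-1)^iz\sqrt{\frac n2}+\frac32\ln n+\frac12\ln(2\pi)+\frac{z^2-4}3+o(1).$$
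The value at level $\frac12$ quoted in the introduction is the case $y=0$ in the last step of the proof.

It remains to show that the hypotheses of \cite{Pafis} give no rate. The idea is to place a small mass so far away that the sample does not see it, although it lowers $\Lambda^*$.

\begin{proof}[Proof of Theorem~\ref{th:norate}]
Let $L_0=1$. We shall choose numbers $L_k\gr kL_{k-1}+2$ inductively. Define $u=2$ on $[0,L_1)$ and, for $k\gr1$,
$$u=k\ \text{ on }[L_k,L_k+1),\qquad u=k+2\ \text{ on }[L_k+1,L_{k+1}).$$
Let $\mu$ have density $Z^{-1}e^{-u(|y|)|y|}$. The normalizing constant satisfies $\frac12\ls Z\ls2$. Since $u\to\infty$, the function $\Lambda$ is finite everywhere, and $\mu$ is admissible.

Let $k\gr4$ and $L_k\ls x<L_{k+1}$. As $u\gr k-1$ on $[L_{k-1},\infty)$, we have $e^{\Lambda(k-2)}\ls e^{kL_{k-1}}+2\ls3e^x$. Also $u\ls k+2$ on $[x,x+1]$. Therefore
$$(k-3)x-\ln3\ls\Lambda^*(x)\ls-\ln\mu([x,\infty))\ls(k+2)(x+1)+\ln2,$$
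and the $\Lambda^*$-condition holds.

Suppose that $L_1,\ldots,L_{k-1}$ have been chosen. Let $\mu^{(k)}$ be the probability measure obtained by replacing $u$ by $k+1$ on $[L_{k-1}+1,\infty)$. It does not depend on $L_k,L_{k+1},\ldots$, and it is regular by Proposition~\ref{prop:examples}(i). Denote its logarithmic Laplace transform by $\Lambda_{(k)}$, and the mean of its Cram\'er transform by $\kappa_{(k)}$. Put
$$g_k(y)=\sup_{|t|\ls k+1/2}\big(ty-\Lambda_{(k)}(t)\big).$$
Then $0\ls g_k\ls\Lambda_{(k)}^*$, and the second inequality is strict for $y>\Lambda_{(k)}'(k+\frac12)$. Hence $\int g_k\,d\mu^{(k)}=\kappa_{(k)}-3d_k$ for some $d_k>0$. By Theorem~\ref{th:main}, we can choose $n_k>n_{k-1}$ so that $\eps_{n_k}\ls d_k$ and, in the model generated by $\mu^{(k)}$ in dimension $n_k$, the expected measure of $K_{N_k}$ is at most $1/k$, where
$$N_k=\big\lceil\exp\big((\kappa_{(k)}-d_k)n_k\big)\big\rceil>n_k.$$

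We now let $L_k\to\infty$. All estimates below are uniform in the later choices $L_{k+1},L_{k+2},\ldots$. The unnormalized densities of $\mu$ and $\mu^{(k)}$ agree on $(-L_k,L_k)$. So their total variation distance tends to zero, and $\Lambda(t)\gr\Lambda_{(k)}(t)-o(1)$ uniformly for $|t|\ls k+\frac12$. For $|t|\gr k+\frac12$, the intervals $\pm[L_k,L_k+1)$ give
$$\Lambda(t)\gr(|t|-k)L_k-\ln2\gr\frac{|t|L_k}{2k+1}-\ln2.$$
It follows that $\Lambda^*\ls g_k+o(1)$ uniformly on each fixed interval $[-R,R]$. Moreover, $\int_{\{|y|>R\}}\Lambda^*d\mu\ls4e^{-R/2}$, by the Cauchy--Schwarz inequality and the bounds $\mu(\Lambda^*>r)\ls2e^{-r}$ and $\mu(|y|>R)\ls4e^{-R}$. We can therefore fix $L_k$ so large that, whatever the later choices,
$$\E_\mu(\Lambda^*)\ls\kappa_{(k)}-2d_k\qquad\text{and}\qquad n_k(N_k+1)\,d_{\rm TV}(\mu,\mu^{(k)})\ls1/k.$$
This completes the induction.

The number $\E\mu_{n_k}(K_{N_k})$ is the probability of an event determined by $n_k(N_k+1)$ independent variables with law $\mu$. It is thus at most $2/k$. As soon as $2/k\ls\delta$, we conclude that
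$$\varrho_1(\mu_{n_k},\delta)\gr\kappa_{(k)}-d_k\gr\E_\mu(\Lambda^*)+\eps_{n_k},$$
as required.
\end{proof}

\end{document}
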